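# Mixing Barriers in Average Reward Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence guarantee of Patel et al. (2024) for Multi-level Actor-Critic depends on the largest mixing time among the policies that the algorithm visits. We ask how far this quantity can be reduced when the initial and the optimal policy both mix within $\tau$ steps. We construct a two-action MDP in which every path between these policies passes through one with mixing time $\Omega(2^\tau)$, even if the path may use all stationary policies. This is tight up to a constant. In an MDP with $n$ states, there is always a path with mixing time $O(\tau^2\log(n\tau))$, and a one-dimensional gridworld shows that the square is necessary. For any fixed Lipschitz parameterization, an exponential barrier already appears with polynomially many states. Finally, under the standard assumptions for global convergence, every algorithm can be forced to use exponentially many samples although the initial and the optimal policy both mix in one step.

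## 1 Introduction

In average reward reinforcement learning, a policy is judged by its stationary behavior. Convergence rates for policy gradient methods therefore involve a mixing time. Each policy has its own mixing time, so the strength of such a rate depends on which policies it refers to.

Most analyses take the supremum over the policy class. Patel et al. (2024) use a smaller quantity in their analysis of the Multi-level Actor-Critic (MAC) algorithm of Suttle et al. (2023). With truncation level $T_{\max}=\sqrt T$, their Theorem 1 states that

$$J^*-\frac1T\sum_{t=1}^T\mathbf E[J(\theta_t)]\le\sqrt{\mathcal E^{actor}_{app}}+\mathcal E^{critic}_{app}+\widetilde O\Big(\frac{\sqrt{\tau_{mix}}}{T^{1/4}}\Big),\qquad \tau_{mix}=\max_{t\le T}t_{mix}(\pi_{\theta_t}).\tag{1}$$

Only visited policies enter (1). As a result, $\tau_{mix}$ is produced by the run and is not a property of the problem.

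Suppose that the initial and the optimal policy both mix within $\tau$ steps. There are two natural ways to improve (1) into a guarantee in terms of $\tau$. One is to steer the iterates around slowly mixing policies, using a better update or a richer parameterization. The other is to find an algorithm that does not pay for the intermediate policies. We determine the limits of the first approach and rule out the second.

- **An exponential barrier.** The best path between two policies that mix within $\tau$ steps has worst-case mixing time $\Theta(2^\tau)$. In our example, every policy of intermediate value mixes exponentially slowly (Theorem 1).
- **A quadratic barrier.** With $n$ states, a path with mixing time $O(\tau^2\log(n\tau))$ always exists, and $\Omega(\tau^2)$ can be unavoidable (Theorem 2). Even on an ideal path, the factor $\sqrt{\tau_{mix}}$ in (1) can thus be linear in $\tau$.
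- **General parameterization.** For any Lipschitz class with $q$ parameters, an exponential barrier appears with $\widetilde O(\tau q)$ states (Theorem 3).
- **A sample lower bound.** No algorithm satisfies (1) with $\tau$ in place of $\tau_{mix}$ and constants polynomial in the regularity parameters (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the results, and Section 5 lists what remains open. Full proofs are in the appendices.

**Table 1.** Worst-case mixing time along the best path between two policies that mix within $\tau$ steps.

| Policies allowed on the path | States | Lower bound | Upper bound |
|---|---|---|---|
| All stationary policies | Unrestricted | $2^\tau/8$ | $48\cdot2^\tau$ |
| All stationary policies | $n$ | $\Omega(\tau^2)$ at $n=\tau+1$ | $O(\tau^2\log(n\tau))$ |
| A fixed $q$-parameter class | $\widetilde O(\tau q)$ | $(4/3)^\tau/8$ | N/A |

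## 2 Related Works

**Policy Gradient.** Bai et al. (2024) proved global convergence for general parameterizations when the mixing time is known. Patel et al. (2024) dispensed with this knowledge, using the multi-level estimator of Dorfman and Levy (2022). Ganesh et al. (2025) improved the rate to $\widetilde O(T^{-1/2})$, with the mixing time taken over the whole class. The exponential lower bound of Li et al. (2021) concerns one algorithm, softmax policy gradient, under discounting.

The closest work on the geometry of policy space is by Zeng et al. (2023). They interpolate occupancy measures to show that superlevel sets of the average reward are connected. Theorem 1 shows that sublevel sets of the mixing time can be disconnected in a strong sense. The path in Theorem 2 modifies their interpolation so that it also controls mixing. We know of no earlier bounds on the mixing time of the best path.

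**Mixing Time.** Tabular guarantees can depend on the optimal policy alone, through its bias span (Zurek and Chen, 2024; Zamir et al., 2026). Tuynman et al. (2024) use a hidden action sequence to show that this fails for online policy identification. Theorem 4 also hides an action. Its new feature is that it satisfies the conditions that make policy gradient globally convergent, while both endpoints mix in one step.

Chen et al. (1999) showed that lifting a Markov chain gives at most a quadratic speedup, up to logarithms. See also Diaconis et al. (2000), Ramanan and Smith (2016), and Eberle and Lörler (2024). Lemma 2 is a form of this principle that needs neither reversibility nor laziness. Lemma 1 uses small-bias sets (Naor and Naor, 1993; Alon and Roichman, 1994) and the idea that expander walks imitate independent samples (Ajtai et al., 1987).

## 3 Problem Formulation

### 3.1 Average Reward Policy Optimization

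We consider finite MDPs with $n=|\mathcal S|$ states and rewards in $[0,1]$. Policies are stationary and may be randomized. An MDP is *ergodic* if the state kernel $P_\pi$ of every policy is irreducible and aperiodic. We write $d^\pi$ for the stationary distribution, $J(\pi)$ for the average reward, and $V^\pi,A^\pi$ for the value and advantage functions.

**Definition 1 (Mixing Time).** Let
$$m(t;\pi)=\max_s\|P_\pi^t(s,\cdot)-d^\pi\|_{TV},\qquad t_{mix}(\pi)=\min\{t\ge1:m(t;\pi)\le1/4\}.$$

For a stochastic matrix $M$, let $\Delta(M)=\max_{s,s'}\|M(s,\cdot)-M(s',\cdot)\|_{TV}$. We use the standard facts that $\Delta$ is convex and submultiplicative, that $\mathrm{osc}(Mf)\le\Delta(M)\,\mathrm{osc}(f)$ for $\mathrm{osc}=\max-\min$, and that

$$m(t;\pi)\le\Delta(P_\pi^t)\le2m(t;\pi).\tag{2}$$

Let $U$ be the kernel with uniform rows. It annihilates differences of distributions, so

$$\Delta\big(((1-\kappa)M+\kappa U)^t\big)\le\Delta(M^t)\quad\text{for }\kappa\in[0,1].\tag{3}$$

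### 3.2 Mixing Barriers

**Definition 2 (Barrier).** The barrier between $\pi_0$ and $\pi_1$ is
$$\mathrm{Bar}(\pi_0,\pi_1)=\inf\sup_{u\in[0,1]}t_{mix}(\pi_u),$$
where the infimum is over all continuous paths of policies from $\pi_0$ to $\pi_1$.

The path may be chosen with full knowledge of the MDP. A lower bound on the barrier therefore applies to every continuous parameterization.

When the actions are $\{0,1\}$, we write $\pi^a$ for the policy that always plays $a$, and we set $p(\pi)=\frac1n\sum_s\pi(1|s)$.

### 3.3 Parameterized Policies

For a class $\{\pi_\theta:\theta\in\Theta\subseteq\mathbb R^q\}$, let $\theta^*$ maximize $J$, and put $\pi^*=\pi_{\theta^*}$ and $J^*=J(\theta^*)$. The hypotheses of (1) are as follows. We need them only for Theorem 4.

**Assumption 1.** For all $\theta\in\Theta$:

1. $P_{\pi_\theta}$ is ergodic, and $J$ has a Lipschitz gradient.
2. The score $\nabla\log\pi_\theta(a|s)$ is bounded by $B$ and is $R$-Lipschitz, and $\pi_\theta(a|s)$ is $L$-Lipschitz.
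3. The Fisher matrix satisfies $F(\theta)\succeq\mu_FI$.
4. With $h^*_\theta=F(\theta)^{-1}\nabla J(\theta)$,
$$\mathbf E_{s\sim d^{\pi^*},\,a\sim\pi^*}\big[(h_\theta^*\cdot\nabla\log\pi_\theta(a|s)-A^{\pi_\theta}(s,a))^2\big]\le\mathcal E^{actor}_{app}.$$

We take $\Theta$ to be a box, since for $\Theta=\mathbb R^q$ there is nothing to lower bound. Indeed, the performance difference lemma gives $J^*-J(\theta)\le(\mathcal E^{actor}_{app})^{1/2}+(B/\mu_F)\|\nabla J(\theta)\|$. On $\mathbb R^q$, gradient *descent* from any $\theta$ decreases $J$ and drives $\nabla J$ to zero. Every policy in the class is then already $(\mathcal E^{actor}_{app})^{1/2}$-optimal.

## 4 Mixing Barrier Analysis

### 4.1 Preliminaries

The first lemma is our main construction. It gives an MDP in which no policy can mix much faster by looking at the state. For a set of words $\mathcal K\subseteq\{0,1\}^\tau$, let $\psi_t(p)$ be the probability that $t$ independent Bernoulli$(p)$ bits contain no word of $\mathcal K$ as a consecutive block.

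**Lemma 1.** Let $H\ge\tau\ge1$ be integers and let $\mathcal K\subseteq\{0,1\}^\tau$. There is an ergodic MDP with actions $\{0,1\}$, action kernels $P_0,P_1$, reward $r(s,a)=a$ and $\log n=2^{O(H)}$ such that:

1. $P_{v_1}\cdots P_{v_\tau}=U$ for every $v\in\mathcal K$.
2. $|J(\pi)-p(\pi)|\le4^{-H-2}$ for every policy $\pi$.
3. $m(t;\pi)\ge\psi_t(p(\pi))-1/8$ for every policy $\pi$ and every $t\le H$.

The second lemma bounds the cost of making a policy forget its memory.

**Lemma 2.** Let $(Z_t)$ be a stationary finite Markov chain whose kernel satisfies $\Delta(\hat P^\ell)\le1/4$. Let $X_t$ be a fixed function of $Z_t$, with marginal $d>0$, and put $Q(s,s')=\Pr(X_1=s'\mid X_0=s)$. Then for all $s$ and all integers $j\ge0$,
$$\|Q^{j\ell}(s,\cdot)-d\|_{TV}\le\tfrac12\,d(s)^{-1/2}e^{-3j/(8\ell)}.$$

The proofs are in Appendices A and B.

### 4.2 Lower Bounds and Matching Paths

**Theorem 1.** Let $\tau\ge1$ be an integer.

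(a) There is an ergodic two-action MDP with $r(s,a)=a$ in which $\pi^0$ and the optimal policy $\pi^1$ mix within $\tau$ steps, while every policy $\pi$ satisfies
$$t_{mix}(\pi)\ge\tfrac18\max\{x,1-x\}^{-\tau}\quad\text{for both }x=J(\pi)\text{ and }x=p(\pi).$$
In particular, $\mathrm{Bar}(\pi^0,\pi^1)\ge2^\tau/8$.

(b) In every ergodic MDP, two policies that mix within $\tau$ steps have barrier at most $48\cdot2^\tau$.

*Proof sketch.* It is easy to make one particular mixture slow: use a counter that erases the past only after $\tau$ equal actions. A state-dependent policy, however, can read the counter and complete the run.

We therefore replace the counter by one shift register for each action word with no long run. A register preserves its content only while the agent plays its word, so a long run erases all registers. After each step we add a pseudorandom mask to the state. The mask makes the actions of every policy nearly independent, which makes long runs rare. It has too little entropy to erase a register itself. Appendices A and C give the details.

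**Remark.** The steps need not be infinitesimal. Suppose an algorithm moves from $p\le1/2$ to $p\ge1/2$ and changes each action probability by at most $\delta<1$ per iteration. Some iterate has $|p-1/2|\le\delta/2$, so
$$\tau_{mix}\ge\tfrac18\big(2/(1+\delta)\big)^\tau.$$
The same holds with $J$ in place of $p$, for any algorithm whose value changes by at most $\delta$ per iteration. Appendix C also gives an exponential barrier when the initial policy is uniform.

The MDP of Theorem 1 is very large. The next result shows that this is necessary.

**Theorem 2.**

(a) Let $\pi_0,\pi_1$ mix within $\tau$ steps in an ergodic MDP with $n$ states. For every integer $h\ge\tau$, they are joined by a continuous path on which
$$t_{mix}(\pi_u)\le5324\,h^2\ln(22nh),\qquad|J(\pi_u)-(1-u)J(\pi_0)-uJ(\pi_1)|\le2\tau/h.$$
In particular, $\mathrm{Bar}(\pi_0,\pi_1)=O(\tau^2\log(2n\tau))$.

(b) There is an ergodic two-action MDP with $\tau+1$ states in which $\pi^0$ and the optimal policy $\pi^1$ mix within $\tau$ steps, $J(\pi^0)\le1/4$ and $J(\pi^1)\ge3/4$, while every policy satisfies
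$$t_{mix}(\pi)\ge\big(\tfrac12\tau^2\min\{J(\pi),1-J(\pi)\}^2-1\big)\ln2.$$
In particular, $\mathrm{Bar}(\pi^0,\pi^1)\ge(\tau^2/8-1)\ln2$.

The path in part (a) chooses action probabilities separately in each state. No low-dimensional class can guarantee such a path.

**Theorem 3.** Let $\Pi$ be any class of two-action policies on $n$ states that has a $1/24$-net of size $N$ in the supremum norm. If $n\ge600\,\tau\ln(4\tau N)$, there is an ergodic MDP on these states in which $\pi^0$ and the optimal policy $\pi^1$ mix within $\tau$ steps, while
$$t_{mix}(\pi)\ge\tfrac18(4/3)^\tau\quad\text{for every }\pi\in\Pi\text{ with }p(\pi)\in[3/8,5/8].$$

An $L$-Lipschitz class on a ball of radius $\rho$ in $\mathbb R^q$ has $\ln N\le q\ln(1+48L\rho)$, so $\widetilde O(\tau q)$ states suffice.

Theorems 1–3 limit what a guarantee of the form (1) can certify. They do not by themselves show that learning is hard. Our last result does, and it allows arbitrary jumps between policies.

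**Theorem 4.** For every sufficiently large even $q$, there are a policy class on $\Theta=[1/4,3/4]^q$ and a family of two-state MDPs with the following properties.

1. Each member satisfies Assumption 1 with $B=L=4\sqrt q$, $R=16$, $\mu_F=4$, a $5$-smooth $J$, and $\mathcal E^{actor}_{app}=O(1/q)$. A two-dimensional tabular critic represents every value function exactly.
2. In each member, the uniform policy and $\pi^*$ have mixing time $1$. So does every policy on some path between them in the class.
3. Consider any learner that knows the family and starts in state $0$. At each step it names some $\theta_t\in\Theta$, takes any action, and observes the reward and the next state. For every $T\le e^{q/4000}$, some member has
$$J^*-\frac1T\sum_{t=1}^T\mathbf E[J(\theta_t)]\ge\frac1{40}.$$

If (1) held with the endpoint mixing time and polynomial constants, polynomially many samples would give error $O(q^{-1/2})$ on this family. Theorem 4 excludes this for every algorithm.

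**Discussion on Practicality.** The bound (1) is informative only when $T\gtrsim\tau_{mix}^2$. For an algorithm with sufficiently small steps, this requires $T\gtrsim\tau^4$ in the gridworld of Theorem 2(b) and $T\gtrsim4^\tau$ in the MDP of Theorem 1. A mixing time oracle would not change this, because the barriers are present when the whole model is known.

## 5 Conclusion and Further Work

The mixing time in (1) can be exponentially larger than that of the initial and optimal policies, whichever gradual route an algorithm takes. We determined the worst case up to a constant when the number of states is unrestricted, and up to a logarithm when it is polynomial in $\tau$.

Three questions remain open.

- A barrier of order $2^\tau$ requires $\log n\gtrsim2^\tau/\tau^2$ by Theorem 2, while our example has $\log\log n=O(2^\tau)$. We do not know the exact dependence on $n$.
- Theorem 2(b) uses near-periodicity, so lazy chains may admit a smaller exponent. Theorem 1 does not rely on periodicity (see Appendix A).
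- The transferred error in Theorem 4 tends to zero but is not zero. We do not know whether the theorem holds with zero error.

# Appendix

## A Proof of Lemma 1

**States.** Let $W$ be the set of binary words of length at most $H$, including the empty word, that contain no block from $\mathcal K$. The set of *cells* is
$$C=\{(w,k):w\in W,\ 0\le k\le|w|\}.$$
A state $s$ assigns a value $s(w,k)\in\mathbb F_2^b$ to each cell, where $b$ is chosen below. Thus $\mathcal S=\mathbb F_2^N$ with $N=b|C|$ and $|C|\le2^{2H+1}$.

**Masks.** Put $\lambda=2^{-2H-6}$ and $D=4N/\lambda^2$. There is a list $\xi_1,\dots,\xi_D\in\mathcal S$ such that
$$\Big|\frac1D\sum_{j=1}^D(-1)^{y\cdot\xi_j}\Big|\le\lambda\quad\text{for all }y\in\mathbb F_2^N\setminus\{0\}.\tag{4}$$
Indeed, by Hoeffding's inequality a uniformly random list fails with probability at most $2^{N+1}e^{-2N}<1$. Since $\log_2D\le6H+15+\log_2b$, we can choose $b=O(H^2)$ with
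$$|W|\,D^H\,2^{-b}\le1/32.\tag{5}$$
This gives $\log_2n=N=2^{O(H)}$.

**Transitions.** Action $a$ has two stages.

1. *Shift.* Simultaneously, each cell $(w,k)$ with $k\ge1$ and $w_k=a$ receives the old value of $(w,k-1)$. Every other cell receives a fresh independent uniform value.
2. *Mask.* A random vector is added to the state. With probability $1/(32H)$ it is uniform on $\mathcal S$. Otherwise it is a uniformly chosen entry of the list.

All transition probabilities are positive, so the MDP is ergodic.

In this proof, means $\mathbf Ef$ and $L^2$ norms $\|f\|$ refer to the uniform distribution on $\mathcal S$. Distinct cells copy from distinct cells, so the shift preserves this distribution and is an $L^2$ contraction. The mask operator is diagonal in the character basis. By (4), its nontrivial eigenvalues have modulus at most $\lambda$. Hence, for every $f$,
$$\|P_a^\top f\|\le\|f\|,\qquad\|P_a^\top f-\mathbf Ef\|\le\lambda\|f\|.\tag{6}$$

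**Part 1.** Play $v\in\mathcal K$ and condition on the masks. Trace each final cell backward through the copies. A trace in the register of $w$ that lasted all $\tau$ steps would exhibit $v$ as a block of $w$, which is impossible. So every trace ends at a fresh value. Traces never merge, so distinct cells depend on distinct fresh values. The final state is therefore uniform.

**Part 2.** Fix $\pi$, and write $\pi_a(s)=\pi(a|s)$ and $p_a=\mathbf E\pi_a$. The density $f=n\,d^\pi$ satisfies $f=\sum_aP_a^\top(\pi_af)$ and $\mathbf Ef=1$. By (6),
$$\|f-1\|\le2\lambda\|f\|\le2\lambda(1+\|f-1\|),$$
so $\|f-1\|\le3\lambda$. Thus $|J(\pi)-p(\pi)|=|\mathbf E[(f-1)\pi_1]|\le3\lambda\le4^{-H-2}$.

**Part 3.** Run $\pi$ from a uniform state $s_0$. We first show that the actions are nearly independent.

Define $f_\emptyset=1$ and $f_{wa}=P_a^\top(\pi_af_w)$. The probability that the first $|w|$ actions spell $w$ is $\mathbf Ef_w$. With $p_w=\prod_kp_{w_k}$, we have
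$$f_{wa}-p_{wa}=P_a^\top\big(\pi_a(f_w-p_w)\big)+p_w\,(P_a^\top\pi_a-p_a).$$
By (6) and induction, $\|f_w-p_w\|\le|w|\lambda$. Summing over words of length $t\le H$, the first $t$ actions spell a word of $W$ with probability at least
$$\psi_t(p(\pi))-2^HH\lambda\ge\psi_t(p(\pi))-1/32.$$

Next we show that the masks cannot hide the initial state. For $w\in W$, let
$$E_w=\Big\{\sum_{k=1}^{|w|}\xi_{j_k}(w,k):1\le j_1,\dots,j_{|w|}\le D\Big\}\subseteq\mathbb F_2^b,$$
so that $|E_w|\le D^H$. Define
$$\mathcal R=\{(s,s'):s'(w,|w|)-s(w,0)\in E_w\text{ for some }w\in W\}.$$

Suppose that the first $t$ actions spell $w\in W$ and that all $t$ masks come from the list. Then for each $k\le t$ there is a $j_k$ with $s_k(w,k)=s_{k-1}(w,k-1)+\xi_{j_k}(w,k)$, and so $(s_0,s_t)\in\mathcal R$. A uniform mask occurs in these steps with probability at most $1/32$. Hence
$$\Pr\big((s_0,s_t)\in\mathcal R\big)\ge\psi_t(p(\pi))-2/32.$$

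Now let $s'\sim d^\pi$ be independent of $s_0$. Each $s_0(w,0)$ is uniform, so (5) gives $\Pr((s_0,s')\in\mathcal R)\le1/32$. The laws of $(s_0,s_t)$ and $(s_0,s')$ differ by at most $m(t;\pi)$ in total variation. Therefore $m(t;\pi)\ge\psi_t(p(\pi))-3/32$. ∎

The set $\mathcal R$ does not depend on $t$, and $\psi_t$ is nonincreasing in $t$. The same lower bound thus holds for any average of $P_\pi^0,\dots,P_\pi^t$. In particular, neither laziness nor time averaging removes the barrier.

## B Proof of Lemma 2

Restrict the chain to the support of its stationary law. Let $M=\hat P^\ell$, and let $M^*$ be its time reversal. The operator $M^*M$ is self-adjoint and contracts oscillations by a factor $1/4$. Its eigenvalues on mean-zero functions are therefore at most $1/4$, and $M$ has norm at most $1/2$ on those functions. With norms in $L^2(d)$, it follows that
$$|\mathbf E[f(X_\ell)g(X_0)]|\le\tfrac12\|f\|\|g\|\quad\text{whenever }\mathbf E_df=0.\tag{7}$$

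Fix such an $f$ and put $f_k=Q^kf$. Then
$$f(X_\ell)-f_\ell(X_0)=\sum_{k=0}^{\ell-1}\big[f_k(X_{\ell-k})-f_{k+1}(X_{\ell-k-1})\big].$$
Each summand involves only two consecutive times. By stationarity and the definition of $Q$, the $k$-th summand has second moment $\|f_k\|^2-\|f_{k+1}\|^2$. Cauchy–Schwarz and (7) give
$$\ell\big(\|f\|^2-\|f_\ell\|^2\big)\ge\mathbf E\big[(f(X_\ell)-f_\ell(X_0))^2\big]\ge\|f\|^2-\|f\|\|f_\ell\|+\|f_\ell\|^2\ge\tfrac34\|f\|^2.$$

Hence $\|Q^\ell f\|\le e^{-3/(8\ell)}\|f\|$. Since $dQ=d$, this can be iterated. For a set $A$, take $f=\mathbf 1_A-d(A)$, which has $\|f\|\le1/2$. The claim follows from $|Q^{j\ell}f(s)|\le d(s)^{-1/2}\|Q^{j\ell}f\|$. ∎

## C Proof of Theorem 1

**(a)** Apply Lemma 1 with $\mathcal K=\{0^\tau,1^\tau\}$ and $H=2^\tau$. By part 1, both constant policies mix within $\tau$ steps.

Fix $\pi$ and let $M=\max\{p(\pi),1-p(\pi)\}\ge1/2$. If $t\le M^{-\tau}/4$, then $t\le H$, and a union bound gives $\psi_t(p(\pi))\ge1-2tM^\tau\ge1/2$. Part 3 yields $m(t;\pi)>1/4$. Hence $t_{mix}(\pi)>M^{-\tau}/4$, which proves the claim for $x=p(\pi)$.

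For $x=J(\pi)$, part 2 gives
$$M^\tau\le(1+2\cdot4^{-H-2})^\tau\max\{x,1-x\}^\tau\le2\max\{x,1-x\}^\tau.$$
Finally, every path from $\pi^0$ to $\pi^1$ contains a policy with $p=1/2$.

**(b)** Take $\pi_u=(1-u)\pi_0+u\pi_1$, and assume by symmetry that $u\ge1/2$. Then $P_{\pi_u}^t=\mathbf E[P_{\pi_{i_1}}\cdots P_{\pi_{i_t}}]$ for independent Bernoulli$(u)$ indices $i_k$.

The expected wait for $\tau$ consecutive ones is $\sum_{k=1}^\tau u^{-k}\le2^{\tau+1}$. By Markov's inequality, three disjoint such runs occur by time $t=48\cdot2^\tau$ with probability at least $7/8$. On that event the product has $\Delta\le(1/2)^3$, by (2) and submultiplicativity. Convexity gives $\Delta(P_{\pi_u}^t)\le1/8+1/8$. ∎

**Uniform initialization.** Let $\tau\ge70$ and $H=2^\tau$. Let $\mathcal K$ consist of $1^\tau$ and all words with at most $0.6\tau$ ones. By Hoeffding's inequality, the uniform policy has $\Delta(P_\pi^\tau)\le e^{-\tau/50}\le1/4$, so it mixes within $\tau$ steps, as does $\pi^1$.

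For $p\in[0.7,0.9]$, a given block lies in $\mathcal K$ with probability at most $e^{-\tau/50}+0.9^\tau\le2e^{-\tau/50}$. The argument in (a) gives $t_{mix}(\pi)>e^{\tau/50}/4$ whenever $p(\pi)\in[0.7,0.9]$.

## D Proof of Theorem 2

### D.1 The Path

Put $\ell=22h$, $\kappa=(n\ell)^{-5}$, $\gamma=1-2^{-1/h}$ and $\tilde P_i=(1-\kappa)P_{\pi_i}+\kappa U$. For $u\in[0,1]$, define a chain $(X_t,I_t)$ on $\mathcal S\times\{0,1\}$ with kernel $\hat P$ as follows. First draw $X_{t+1}\sim\tilde P_{I_t}(X_t,\cdot)$. Then, independently with probability $\gamma$, redraw the mode $I_{t+1}$ from Bernoulli$(u)$. Otherwise set $I_{t+1}=I_t$.

**The extended chain mixes quickly.** Condition on the times and outcomes of the redraws. With probability $1/4$, there is a redraw in steps $1,\dots,h$ and none in steps $h+1,\dots,2h$. On that event the last $h$ steps use a single mode $i$ that does not depend on the start. By (2) and (3), $\Delta(\tilde P_i^h)\le1/2$. Therefore
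$$\Delta(\hat P^{2h})\le7/8,\qquad\Delta(\hat P^\ell)\le(7/8)^{11}<1/4.$$
The stationary law $\hat d_u$ is thus unique, and hence continuous in $u$. Its state marginal satisfies $d_u(s)\ge\kappa/n\ge(n\ell)^{-6}$.

**Definition of the path.** Set
$$\pi_u(\cdot|s)=\sum_{i=0}^1\frac{\hat d_u(s,i)}{d_u(s)}\,\pi_i(\cdot|s).$$
This is continuous in $u$. For $u\in\{0,1\}$ the stationary mode equals $u$, so the endpoints are correct.

**Mixing along the path.** The kernel in Lemma 2 is $Q=(1-\kappa)P_{\pi_u}+\kappa U$. Take $j=\lfloor11\ell\ln(n\ell)\rfloor\ge\frac{32}3\ell\ln(n\ell)$ and $t=j\ell$. The lemma gives
$$\|Q^t(s,\cdot)-d_u\|_{TV}\le\tfrac12(n\ell)^3(n\ell)^{-4}\le\frac1{2\ell}.$$
By coupling, corresponding rows of $Q^t$ and $P_{\pi_u}^t$ differ by at most $t\kappa\le11/(n\ell)^2\le1/(2\ell)$.

Every row of $P_{\pi_u}^t$ is therefore within $1/\ell$ of $d_u$. So is $d^{\pi_u}$, which is a mixture of these rows. It follows that $m(t;\pi_u)\le2/\ell<1/4$, with $t\le5324\,h^2\ln(22nh)$.

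**Reward along the path.** Let $r_i(s)$ be the mean reward of $\pi_i$ at $s$. Since $\|d^{\pi_u}-d_u\|_{TV}\le1/\ell$, we have $|J(\pi_u)-\mathbf E_{\hat d_u}[r_I(X)]|\le1/\ell$.

In stationarity, the number $G$ of steps since the last redraw satisfies $\Pr(G=k)=\gamma(1-\gamma)^k$. It is independent of $I\sim$ Bernoulli$(u)$. Given $G=k$ and $I=i$, the state has just made $k$ steps of $\tilde P_i$. Its law is then within $2^{-\lfloor k/\tau\rfloor}+k\kappa$ of $d^{\pi_i}$. Averaging, and using $1/(2h)\le\gamma\le(\ln2)/h$, gives
$$|J(\pi_u)-(1-u)J(\pi_0)-uJ(\pi_1)|\le\frac1\ell+2\tau\gamma+\frac\kappa\gamma\le\frac{2\tau}h.$$
This proves (a).

### D.2 The Gridworld

The states are $\{0,\dots,\tau\}$, and $r(s,a)=s/\tau$. Action $0$ moves left and action $1$ moves right. With probability $1/(4\tau)$ the move is reversed. A move into a wall leaves the state unchanged.

With probability at least $3/4$, none of $\tau$ consecutive moves is reversed. In that case $\pi^1$ brings every starting state to the right wall. Hence $\Delta(P_{\pi^1}^\tau)\le1/4$ and $J(\pi^1)\ge3/4$. The claims for $\pi^0$ follow by symmetry.

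To see that $\pi^1$ is optimal, couple it with any other policy through a common uniform variable, so that the other chain moves left whenever $\pi^1$ does. This coupling preserves the order of the two states.

Every policy induces a birth-and-death chain, which is reversible. Let $\gamma_*$ be its absolute spectral gap, and let $(s,s')$ be a stationary transition. The spectral theorem gives, for all $f$ and $g$,
$$\gamma_*\mathrm{Var}(f)\le\tfrac12\mathbf E[(f(s)-f(s'))^2],\qquad\gamma_*\mathbf E[g^2]\le\tfrac12\mathbf E[(g(s)+g(s'))^2].$$

Take $f(s)=s$ and $g(s)=(-1)^s\min\{s,\tau-s\}$. The chain stays in place only at the walls, where $g=0$, so both right-hand sides are at most $1/2$. Since $\mathbf E[s]=\tau J$,
$$\tau\min\{J,1-J\}\le\mathbf E|g(s)|+\mathbf E|s-\tau J|\le\sqrt{2/\gamma_*}.$$
An irreducible aperiodic reversible chain satisfies $t_{mix}\ge(1/\gamma_*-1)\ln2$ (Levin and Peres, 2017, Theorem 12.5). This gives the stated bound. Since $J$ is continuous, every path from $\pi^0$ to $\pi^1$ contains a policy with $J=1/2$. ∎

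## E Proof of Theorem 3

Partition the states uniformly at random into $2\tau$ groups whose sizes differ by at most one. Fix a policy in the net and a group. By Hoeffding's inequality for sampling without replacement, the group average of $\pi(1|s)$ differs from $p(\pi)$ by more than $1/24$ with probability at most $2\exp(-\lfloor n/(2\tau)\rfloor/288)$.

The assumption on $n$ makes the union bound over the $2\tau N$ pairs smaller than one. Fix a partition with no such deviation. For every $\pi\in\Pi$, all group averages are then within $1/8$ of $p(\pi)$.

Index the groups by a label $y\in\{0,1\}$ and a counter $k\in\{0,\dots,\tau-1\}$. From group $(y,k)$:

- Action $y$ leads to group $(y,0)$.
- Action $1-y$ leads to group $(y,k+1)$ if $k<\tau-1$, and to group $(1-y,0)$ otherwise.

The next state is uniform in the new group. With probability $\kappa=(3/4)^\tau$, this transition is replaced by a uniform restart, which makes the MDP ergodic. Set $r(s,a)=a$.

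Without restarts, $\pi^a$ reaches the uniform law on group $(a,0)$ within $\tau$ steps. By (3), it also mixes within $\tau$ steps with restarts.

Now let $\pi\in\Pi$ have $p(\pi)\in[3/8,5/8]$, and start uniformly in group $(y,0)$. Without restarts, each action has probability at most $3/4$ given the previous actions. A change of label needs either $\tau$ consecutive actions $1-y$ or a restart. It therefore occurs by time $t$ with probability at most $2t(3/4)^\tau$.

Comparing the starts $y=0$ and $y=1$ gives $\Delta(P_\pi^t)\ge1-4t(3/4)^\tau$. This exceeds $1/2$ when $t<\frac18(4/3)^\tau$, and (2) completes the proof. ∎

## F Proof of Theorem 4

Constants in $O(\cdot)$ are absolute throughout this appendix.

**The class.** Let $K=q/2$. An action is $a=(u,v)\in\{0,1\}^K\times\{0,1\}^K$. In both states, $\pi_\theta$ draws the bits independently with means $\theta_i$. The score has coordinates $(a_i-\theta_i)/(\theta_i(1-\theta_i))$, and $F(\theta)=\mathrm{diag}\big(1/(\theta_i(1-\theta_i))\big)$. This gives the stated values of $B,R,L,\mu_F$, and also
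$$h_\theta^*\cdot\nabla\log\pi_\theta(a)=\nabla J(\theta)\cdot(a-\theta).\tag{8}$$

**The family.** Members are indexed by $z\in\{0,1\}^K$. Define
$$X(a)=\frac1K\sum_iu_i-\frac14,\qquad Y(a)=\frac1K\#\{i:v_i\ne z_i\}-\frac14.$$
These functions are affine in $a$, and we extend them affinely to $\Theta$. There they take values in $[0,1/2]$, and both vanish at one corner $\theta^\circ$.

The states are $0$ and $1$. The reward is $r(s,a)=3/4-c_s(a)\in[0,1]$, where
$$c_0=\max\{X,1/10\},\qquad c_1=\max\{X,Y/8\}.$$
Since $Y/8\le3/32$, we have $0\le c_0-c_1\le\mathbf 1\{X<1/10\}$.

Put $\epsilon=e^{-K/1000}$. The transitions $0\to1$ and $1\to0$ have respective probabilities
$$\alpha(a)=\max\{\epsilon,\mathbf 1\{Y\le1/8\}\},\qquad\beta(a)=\mathbf 1\{X\ge1/5,\ Y>1/8\}.$$

A bar denotes expectation under $\pi_\theta$. Both $\bar\alpha$ and $\bar\beta$ lie in $(0,1)$, so every $P_{\pi_\theta}$ is ergodic. By Hoeffding's inequality, $X$ or $Y$ deviates from its mean by $1/20$ in a given direction with probability at most $e^{-K/200}=\epsilon^5$.

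**The objective.** Let $g=\bar c_0-\bar c_1\in(0,1]$ and $\sigma=\bar\alpha+\bar\beta\ge\epsilon$. Solving the two-state chain gives
$$d^{\pi_\theta}(0)=\frac{\bar\beta}\sigma,\qquad V(1)-V(0)=\frac g\sigma,\qquad J=\frac34-\bar c_1-\zeta,\quad\text{where }\zeta=\frac{\bar\beta g}\sigma.$$
If $X(\theta)\le3/20$, then $\bar\beta\le\epsilon^5$. Otherwise $g\le\epsilon^5$. In both cases $0<\zeta\le\epsilon^4$.

Any $f\ge0$ satisfies $|\partial_i\bar f|\le4\bar f$ and $|\partial_i\partial_j\bar f|\le16\bar f$. Applying this to $\bar\beta$, $g$ and $\sigma$ shows that all first and second partial derivatives of $\zeta$ are $O(\epsilon^4)$.

Flipping one bit changes $c_1$ by at most $1/K$. Hence $|\partial_i\bar c_1|\le1/K$ and $|\partial_i\partial_j\bar c_1|\le2/K$. It follows that $\|\nabla^2J\|\le4+O(K\epsilon^4)\le5$.

Both $X$ and $Y$ have standard deviation $O(K^{-1/2})$, so $J^*\ge J(\theta^\circ)\ge3/4-O(K^{-1/2})$. Jensen's inequality gives
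$$J(\theta)\le3/4-\max\{X(\theta),Y(\theta)/8\}.\tag{9}$$
Every maximizer therefore satisfies
$$X(\theta^*)+Y(\theta^*)=\|\theta^*-\theta^\circ\|_1/K=O(K^{-1/2}).\tag{10}$$

**Mixing (part 2).** We have
$$\Delta(P_{\pi_\theta})=1-\bar\alpha-\bar\beta\le\Pr(X<1/5,\ Y>1/8).$$
Start at the uniform policy. First move the $v$-coordinates linearly to those of $\theta^*$, keeping $X(\theta)=1/4$. Then move the $u$-coordinates, keeping $Y(\theta)=O(K^{-1/2})$. Along the whole path, $\Delta(P_{\pi_\theta})\le\epsilon^5\le1/4$.

**Transferred error (part 1).** We first prove that, uniformly on $\Theta$,
$$\nabla\bar c_1(\theta)\cdot(\theta-\theta^\circ)=\bar c_1(\theta)+O(K^{-1/2}).\tag{11}$$

Let $Z=X-Y/8$ and $w=\Pr(Z>0)$. By the Berry–Esseen theorem, $\sum_iu_i$ has point masses $O(K^{-1/2})$. Conditioning on $v$ gives $\Pr(|Z|\le1/K)=O(K^{-1/2})$. When $|Z|>1/K$, flipping one bit leaves the sign of $Z$ unchanged. The derivative $\partial_i\bar c_1$ is the mean effect of changing bit $i$ from $0$ to $1$, so
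$$\partial_i\bar c_1=w\,\partial_iX+(1-w)\,\partial_iY/8+O(K^{-3/2}).$$

The left side of (11) is therefore $wX(\theta)+(1-w)Y(\theta)/8+O(K^{-1/2})$. The same estimate holds for $\bar c_1=\mathbf E[X\mathbf 1_{Z>0}+(Y/8)\mathbf 1_{Z\le0}]$, by the standard deviation bounds on $X$ and $Y$. This proves (11).

Now draw $s\sim d^{\pi^*}$ and $a\sim\pi^*$. By (10), the event $\{s=0\text{ or }\beta(a)=1\}$ has probability at most $2\epsilon^4$. We always have $|A^{\pi_\theta}|\le1+g/\sigma\le2/\epsilon$, and the quantity (8) is $O(1)$. This event thus contributes $O(\epsilon^2)$ to the transferred error.

Outside the event, $A^{\pi_\theta}(1,a)=\bar c_1(\theta)-c_1(a)+\zeta$. By (8) and (11), the residual is
$$h^*_\theta\cdot\nabla\log\pi_\theta(a)-A^{\pi_\theta}(1,a)=c_1(a)-\nabla\bar c_1(\theta)\cdot(a-\theta^\circ)+O(K^{-1/2}).$$
Under $\pi^*$, (10) gives $\mathbf E[c_1^2]\le\mathbf E[X^2+Y^2]=O(1/K)$. The affine term has variance $O(1/K)$ and, again by (10), mean $O(K^{-1/2})$. Hence $\mathcal E^{actor}_{app}=O(1/K)$.

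**The lower bound (part 3).** Draw $z$ uniformly. Couple the learner's run with a reference run in which the state is always $0$. Since $c_0$ does not involve $z$, the reference run is independent of $z$.

Each action of the reference run has $Y\le1/8$ with probability at most $e^{-K/32}\le\epsilon$. The two runs therefore differ within $T$ steps with probability at most $2T\epsilon$.

In the reference run, $\mathbf E[Y(\theta_t)]=1/4$. Since $0\le Y\le1/2$ on $\Theta$, the true run has $\mathbf E[Y(\theta_t)]\ge1/4-T\epsilon$. By (9), for $t\le T\le e^{K/2000}$ and large $K$,
$$\mathbf E[J^*-J(\theta_t)]\ge\frac1{32}-\frac{T\epsilon}8-O(K^{-1/2})\ge\frac1{40}.$$
Average over $t$, and choose a $z$ whose expected gap is at least the mean. ∎
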